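# The second-order price of the slope heuristics for bin-width selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arlot and Massart proved that, in heteroscedastic regression on a random design, twice the minimal penalty selects a histogram whose loss is equivalent to that of the oracle. We find the next term, in probability, for regular histograms on $[0,1]$. We assume a positive Lipschitz design density, a positive continuous noise level, sub-Gaussian errors and a non-constant regression function of Hölder smoothness $\beta$. The gap to the oracle is measured in an explicit unit of order $n^{-5/6}\sqrt{\ln n}$. For $\beta\ge 3/2$ and homoscedastic noise, the best deterministic number of bins pays $1$. The optimal penalty pays $3/2$, and so does its best multiple chosen with hindsight. We then ask what an arbitrary procedure must pay. For Gaussian homoscedastic noise, locally around a $C^2$ function, the minimax price is $0$ for $\beta\ge3/2$ and exactly $\sqrt3-1$ for $1+\sqrt3/4\le\beta<3/2$. A data-driven rule that does not know $\beta$ attains the first value and comes arbitrarily close to the second. For heteroscedastic noise, an explicit index gives the constants and decides whether this jump occurs.

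*AMS subject classifications:* Primary 62G08; secondary 62C20, 60G70.

*Keywords and phrases:* model selection, slope heuristics, heteroscedastic data, histogram, second-order efficiency, minimax regret.

## 1. Introduction

A model selection procedure is usually judged against the *oracle*, the model whose estimator has the smallest loss on the sample at hand. The slope heuristics of Birgé and Massart [BM07] aims at this benchmark by doubling the minimal penalty. Arlot and Massart [AM08] justified it for histograms, with heteroscedastic noise and a random design: the ratio of the two losses tends to one. Their result has been extended to other models [Sau13, NS17]; see [Arl19] for a survey.

In the experiment of [AM08], however, the ratio of the expected losses is close to $2$, for both of their calibration rules and for Mallows' $C_p$. Their algorithm computes the whole path of models selected by multiples of the penalty. It is natural to ask whether the oracle lies on this path, how far the path stays from it, and how much of this gap any procedure must accept.

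The results we know give upper bounds for such gaps. With Gaussian homoscedastic noise, they follow from the work of Kneip [Kne94] on ordered smoothers, and from that of Tibshirani and Rosset [TR19] and Cauchois, Ali and Duchi [CAD21] on finite families. For $k$ bins, the bound of [CAD21] has order $\sqrt{k\ln n}/n$. Its constant is unspecified, and its benchmark is the best deterministic model. In the other direction, Arlot [Arl08] showed that penalties of the wrong shape lose a constant factor, even when tuned with hindsight.

The closest work in spirit concerns kernel bandwidths. Hall and Marron [HM87] bounded the accuracy with which any rule can approach the loss-minimizing bandwidth. Hall and Johnstone [HJ92] studied efficient selectors and the negative correlation between the cross-validated and the optimal choices.

In this paper we compute exact constants for regular histograms on an interval, under the assumptions of Sect. 2. We find the second-order loss of the oracle, of the optimal penalty and of the best model on the path. When the regression function has smoothness at least $3/2$, the whole path does worse than a well-chosen deterministic number of bins. We also find the local minimax constant for Gaussian noise. It vanishes from smoothness $3/2$ upwards. Provided an explicit index $\varrho$ exceeds one, it equals $\varrho-1$ on an interval just below $3/2$. Homoscedastic noise gives $\varrho=\sqrt3$.

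Section 2 sets the framework and Sect. 3 states the main results. Section 4 describes a procedure that approaches the minimax constant. The proofs are in Appendix A.

## 2. Framework

### 2.1. Regression

We observe i.i.d. pairs $(X_i,Y_i)_{1\le i\le n}$ in $[0,1]\times\mathbb R$, with law $P$ and empirical law $P_n$, such that
$$Y_i=s(X_i)+\sigma(X_i)\epsilon_i .$$
The contrast is $\gamma(t,(x,y))=(t(x)-y)^2$ and the excess loss is $l(s,t)=\mathbb E(t(X)-s(X))^2$. The following two assumptions hold throughout.

- **(Ad)** $X$ has a positive Lipschitz density $f$ on $[0,1]$.
- **(An)** $\sigma$ is positive and continuous. Given $X$, the error $\epsilon$ has mean $0$, variance $1$ and a uniformly bounded sub-Gaussian norm.

The functions $f,\sigma$ and the conditional law of the error are fixed. To state uniform results, we let $s$ depend on $n$. For $1<\beta\le3/2$, we consider:

- **(As$_\beta$)** As $n\to\infty$, $s$ stays bounded in the Hölder space $C^\beta[0,1]$ and converges uniformly to a non-constant function $s^\infty$.

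Any fixed non-constant function of smoothness at least $3/2$ satisfies (As$_{3/2}$).

### 2.2. Histograms and penalties

For $k\in\mathcal M_n=\{1,\dots,\lfloor n/\ln^2n\rfloor\}$, let $S_k$ be the space of functions that are constant on each of $k$ equal bins. Let $s_k$ and $\widehat s_k$ minimize $P\gamma$ and $P_n\gamma$ over $S_k$. Models with an empty bin are discarded; with probability tending to one, there are none.

Put $p_2(k)=P_n(\gamma(s_k)-\gamma(\widehat s_k))$. The minimal penalty of [AM08] is $\mathbb E[p_2(k)]$, and the *path* is
$$\widehat k(K)\in\arg\min_{k\in\mathcal M_n}\big\{P_n\gamma(\widehat s_k)+K\,\mathbb E[p_2(k)]\big\},\qquad K\ge0 .$$
The optimal penalty corresponds to $K=2$. With this penalty shape, the slope heuristics returns $\widehat k(K)$ for a data-dependent $K$.

### 2.3. Regret

Define
$$\mathcal A=\int_0^1s'^2f,\qquad \mathcal V=\int_0^1\sigma^2,\qquad k_n=\Big(\frac{n\mathcal A}{6\mathcal V}\Big)^{1/3},\qquad R_n=\frac32\mathcal Vk_n .$$
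The function $k\mapsto n\mathcal A/(12k^2)+\mathcal Vk$ is the usual approximation of $n$ times the risk. Its minimum is $R_n$, attained at $k_n$. The second order involves two more quantities:
$$\tau_n=\Big(k_n\ln k_n\int_0^1\sigma^4\Big)^{1/2},\qquad \varrho^2=3\,\frac{\int\sigma^2}{\int\sigma^4}\cdot\frac{\int (s^{\infty})'^2\sigma^2f}{\int (s^{\infty})'^2f}. \tag{1}$$
When $\sigma$ is constant, $\varrho=\sqrt3$. The *regret* of a choice $\widehat k$ is
$$\operatorname{Reg}(\widehat k)=\frac n{\tau_n}\Big(l(s,\widehat s_{\widehat k})-\min_{k\in\mathcal M_n}l(s,\widehat s_k)\Big).$$

Fix $s^\infty$, $f$, $\sigma$ and the error law. A *procedure* is a choice of $k$ based on the data and, possibly, on these fixed objects. The *minimax constant* $\kappa^\star_\beta$ is the infimum of the numbers $\kappa$ for which some procedure satisfies $\mathbb P(\operatorname{Reg}(\widehat k)>\kappa)\to0$ along every sequence obeying (As$_\beta$) with limit $s^\infty$.

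## 3. Theoretical results

### 3.1. The price of penalization

**Theorem 1.** *Assume* (Ad), (An) *and* (As$_{3/2}$).

1. *The oracle satisfies $n\min_k l(s,\widehat s_k)=R_n-\tau_n+o_P(\tau_n)$.*
2. *If $\widehat k$ minimizes $P_n\gamma(\widehat s_k)+\operatorname{pen}(k)$ for a deterministic penalty, which may depend on $n$ and $P$, then $\operatorname{Reg}(\widehat k)\ge1-o_P(1)$. Moreover $\operatorname{Reg}(\lfloor k_n\rfloor)\to1$ in probability.*
3. *Both $\operatorname{Reg}(\widehat k(2))$ and $\inf_{K\ge0}\operatorname{Reg}(\widehat k(K))$ converge in probability to*
$$1+\frac1{\sqrt{1+\varrho^2}} .$$

With probability tending to one, the oracle is therefore not on the path, and every model of the path is worse than $\lfloor k_n\rfloor$. No calibration of $K$ can change this.

Below smoothness $3/2$, the optimal penalty can lose more.

**Theorem 2.** *Assume* (Ad), (An) *and* (As$_\beta$) *with $5/4<\beta<3/2$. Then*
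$$\operatorname{Reg}(\widehat k(2))\le\sqrt{1+\varrho^2}+\frac1{\sqrt{1+\varrho^2}}+o_P(1).$$
*If $s^\infty\in C^2$, this constant cannot be replaced by a smaller one valid for all sequences obeying* (As$_\beta$).

The proofs use only that $n\mathbb E[p_2(k)]=\mathcal Vk+O(1)$. Both theorems thus also hold for the linear shape $\mathcal Vk/n$, and in particular for $C_p$ with known constant variance.

### 3.2. The minimax price

Put $r_\beta=\sqrt{4(3-2\beta)/3}$.

**Theorem 3.** *Assume* (Ad) *and* (An), *with standard Gaussian errors independent of the design, and let $s^\infty\in C^2$ be non-constant.*

1. *$\kappa^\star_{3/2}=0$.*
2. *If $1<\beta<3/2$, then $\kappa^\star_\beta\ge\varrho-1$. More precisely, for every procedure and every $\varepsilon>0$, some sequence obeying* (As$_\beta$) *satisfies $\mathbb P(\operatorname{Reg}(\widehat k)\ge\varrho-1-\varepsilon)\to1$.*
3. *If $17/12<\beta<3/2$, then $\kappa^\star_\beta\le\max\{\varrho-1,\ (1\vee\varrho)\,r_\beta\}$.*

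*In particular, when $\varrho>1$,*
$$\kappa^\star_\beta=\varrho-1\qquad\text{if}\quad\frac{17}{12}<\beta<\frac32\quad\text{and}\quad\beta\ge\frac32-\frac38\Big(1-\frac1\varrho\Big)^2 .$$

For homoscedastic noise, under the assumptions of Thm. 3, the worst-case constants are as follows.

| | $\beta=3/2$ | $1+\sqrt3/4\le\beta<3/2$ |
|---|---|---|
| Optimal penalty $2\mathbb E[p_2]$ | $3/2$ | $5/2$ |
| Minimax constant | $0$ | $\sqrt3-1$ |

### 3.3. Comments

**3.3.1. Why the path misses the oracle.** Informally, about $k_n^{3/4}$ models have nearly the same risk. Up to a common shift, their estimation errors behave like independent variables, because the bins of different models are out of phase. The oracle has the smallest of these errors. A large estimation error lowers the empirical risk, so penalization favours models for which this error is large.

**3.3.2. Why the constant jumps.** A perturbation of $s$ with frequency $j\approx k_n$ and amplitude of order $\sqrt{\ln n/n}$ can lower the bias of the model with $j$ bins by almost $\varrho\tau_n/n$, while $j$ remains impossible to locate. Such a perturbation is bounded in $C^\beta$ exactly when $\beta<3/2$. It matters when $\varrho>1$, since that model then beats all the ordinary ones.

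If $\varrho\le1$, Thm. 3 gives $\kappa^\star_\beta\to0$ as $\beta\uparrow3/2$, so there is no jump. By (1), this happens when $s^\infty$ varies mainly where the noise is small enough.

**3.3.3. The experiment of [AM08].** For homoscedastic noise, Thm. 1 gives
$$\frac{l(s,\widehat s_{\widehat k(2)})}{\min_kl(s,\widehat s_k)}=1+(1+o_P(1))\sqrt{\frac{\ln k_n}{k_n}} .$$
In that experiment, $f\equiv\sigma\equiv1$, $s(x)=\sin(\pi x)$ and $n=200$, so that $k_n\approx5.5$. The two-term expansions of the losses give the ratio $(R_n+\tau_n/2)/(R_n-\tau_n)\approx1.89$. The reported ratios of expected losses are $1.88$, $2.01$ and $1.93$. With so few bins, such close agreement may be partly accidental.

## 4. A second-order procedure

At first order, $p_2(k)$ and its expectation are interchangeable. The procedure below estimates the difference between them, up to a term independent of $k$.

**Algorithm 1.** Fix $\eta>0$ and let $M=\lceil n^{1/5}\rceil$.

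1. Let $\widetilde s$ be the piecewise affine interpolant of $\widehat s_M$ at the midpoints of its bins, extended affinely to both ends. On each of these bins, let $\widehat\sigma^2$ be the empirical variance of the $Y_i$.
2. Compute $\widehat{\mathcal V},\widehat k_n,\widehat\tau_n,\widehat\varrho$ as in Sect. 2.3, using $\widetilde s$, $\widehat\sigma$, and $P_n$ in place of $f(x)\,dx$. Put $\widehat W=\{k:|k-\widehat k_n|\le\widehat k_n^{3/4}\}$.
3. Fit a histogram with $k$ bins to the residuals $Y_i-\widetilde s(X_i)$. Let $\widehat Q(k)$ be the sum of its squared values at the design points.
4. Let $k_0$ minimize $\widehat Q(k)-\widehat{\mathcal V}k$ over $\widehat W$. Let $k_1$ minimize
$$J(k)=nP_n\gamma(\widehat s_k)+\widehat Q(k)+\widehat{\mathcal V}k\qquad\text{over }[\widehat k_n/2,\,2\widehat k_n].$$
5. Return $k_1$ if $\operatorname{median}_{\widehat W}J-J(k_1)>(1+\eta)(1\vee\widehat\varrho)\,\widehat\tau_n$, and $k_0$ otherwise.

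If some step is undefined, the output is $1$. The model $k_0$ has the smallest estimated centered noise term among those of nearly optimal size. It is abandoned only when another model has a significantly smaller risk.

The pilot $\widetilde s$ is the regression analogue of the frequency polygon [Sco85]. The value $\widehat k_n$ is a plug-in rule in the style of [Wan97], and step 5 adapts the universal threshold of [DJ94].

**Theorem 4.** *Assume* (Ad), (An) *and* (As$_\beta$), *and let $\widehat k$ be the output of Algorithm 1. If $\beta=3/2$, then $\operatorname{Reg}(\widehat k)\to0$ in probability. If $17/12<\beta<3/2$, then*
$$\operatorname{Reg}(\widehat k)\le\max\{\varrho-1,\ (1\vee\varrho)r_\beta\}+\eta\,(1\vee\varrho)+o_P(1).$$

The errors need not be Gaussian here, and the algorithm uses none of $\beta$, $f$, $\sigma$, $s^\infty$. Parts 1 and 3 of Thm. 3 follow, since $\eta$ is arbitrary.

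## 5. Conclusion

For regular histograms and smooth regression functions, calibrating the constant in the penalty cannot close the second-order gap to the oracle. Estimating the fluctuations of $p_2$ closes it from smoothness $3/2$ upwards. Below that smoothness, part of the gap is unavoidable when $\varrho>1$.

We have not determined $\kappa^\star_\beta$ below the interval given in Thm. 3, nor for $\beta<3/2$ when $\varrho\le1$. Our constants come from extreme values, so convergence may be slow. We make no claim about Algorithm 1 in small samples.

## Appendix A: Proofs

### A.1. Conventions and notations

Unless stated otherwise, $5/4<\beta\le3/2$. By (As$_\beta$), $s'$ converges uniformly to $(s^\infty)'$, so $k_n\asymp n^{1/3}$. The letter $L$ denotes constants independent of $n$ and $k$. The symbols $O$ and $o$ are uniform in $k$, and "w.h.p." means with probability tending to one. We write $\{t\}$ for the fractional part of $t$, and $\psi(t)=\{t\}-1/2$.

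We identify functions with their vectors of values at the design points, and $\|\cdot\|$ is the Euclidean norm of $\mathbb R^n$. Let $\Pi_k$ be the orthogonal projection onto $S_k$, $\Pi_k^\perp=\mathrm{Id}-\Pi_k$ and $\xi=Y-s$. A superscript $X$ indicates conditioning on the design. Define
$$U_k=\|\Pi_k\xi\|^2-\mathbb E^X\|\Pi_k\xi\|^2,\qquad V_k=-2\langle\Pi_k^\perp s,\xi\rangle,$$
$$R(k)=n\,l(s,s_k)+\mathcal Vk,\qquad\mu_k=R_n-R(k),$$
$$\delta_k=\sqrt{k\ln n/n},\qquad\omega_k=\ln n+k\delta_k+k^{-2}\sqrt{n\ln n}.$$
With $w_n=k_n^{3/4}(\ln n)^{1/4}$, we use four windows of integers, nested for large $n$:
$$W=\{|k-k_n|\le2k_n^{3/4}\},\qquad W_C=\{|k-k_n|\le Cw_n\},$$
$$\mathcal K=\{|k-k_n|\le k_n^{9/10}\},\qquad\mathcal I=\{k_n/4\le k\le4k_n\}.$$
On $\mathcal I$, we have $\omega_k=O(\ln n)$ and $R(k)=O(k_n)$.

### A.2. Three general results

The following propositions are proved in Sect. A.7 and A.8. The first says that few models have an exceptional bias.

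**Proposition 1.** *There is a deterministic set $\mathcal S\subset\mathcal K$ with $|\mathcal S|\le Lk_n^{3-2\beta}$, empty if $\beta=3/2$, such that the following hold.*

*(a) On $\mathcal K\setminus\mathcal S$, $n\,l(s,s_k)=n\mathcal A/(12k^2)+O(\sqrt{k_n})$. Hence $\mu_k\le L\sqrt{k_n}$ on $\mathcal K\setminus\mathcal S$, and $|\mu_k|\le L\sqrt{k_n}$ on $W\setminus\mathcal S$.*

*(b) For every $B>0$ there is $C$ such that, for large $n$ and all $k\in\mathcal M_n\setminus(W_C\cup\mathcal S)$,*
$$R(k)-B\big(\sqrt{R(k)\ln n}+\omega_k\big)\ge R_n+B\tau_n .$$

**Proposition 2.** *We have $n\mathbb E[p_2(k)]=\mathcal Vk+O(1)$. W.h.p., for all $k\in\mathcal M_n$,*
$$n\,l(s,\widehat s_k)=R(k)+U_k+O(\omega_k),\tag{2}$$
$$nP_n\gamma(\widehat s_k)=\|\xi\|^2+R(k)-2\mathcal Vk-U_k-V_k+O(\omega_k),\tag{3}$$
$$|U_k|+|V_k|\le L\sqrt{R(k)\ln n}.\tag{4}$$

Let $\nu^2=\frac23k_n\int\sigma^4$, so that $\tau_n=\nu\sqrt{\frac32\ln k_n}$. For a non-empty set $A$, real numbers $(m_k)$ and independent standard Gaussian variables $g_k$, put
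$$\Phi_{A,m}(c)=\mathbb E\max_{k\in A}\,(m_k+c\nu g_k).$$
This function is convex and even, hence nondecreasing for $c\ge0$. It is $\nu\sqrt{2\ln|A|}$-Lipschitz. If $|A|=k_n^{\alpha+o(1)}$, then
$$\Phi_{A,0}(c)=c\sqrt{4\alpha/3}\,\tau_n+o(\tau_n)\qquad(c\ge0).\tag{5}$$

**Proposition 3.** *Let $A\subset\mathcal K$ and $(m_k)$ be deterministic, possibly depending on $n$. Fix real numbers $a,b$ and put $Z_k=aU_k+bV_k$.*

*(a) $\max_{k\in A}(m_k+Z_k)=\Phi_{A,m}\big(\sqrt{a^2+\varrho^2b^2}\big)+o_P(\tau_n)$.*

*(b) Suppose $(a,b)\ne0$ and $aa'+\varrho^2bb'=0$. If a random $\widehat k\in A$ maximizes $m_k+Z_k$ up to $o_P(\tau_n)$, then $a'U_{\widehat k}+b'V_{\widehat k}=o_P(\tau_n)$.*

We record four consequences.

First, fix $B$ large and take $C$ as in Prop. 1(b). Put $\mathcal N=W_C\setminus\mathcal S$ and $\mathcal T=\mathcal N\cup\mathcal S$. Up to additive constants, the loss (2) and the criterion defining $\widehat k(2)$, multiplied by $n$, have the form $R(k)+O(\sqrt{R(k)\ln n}+\omega_k)$. They are at most $R_n+L\tau_n$ on the non-empty set $W\setminus\mathcal S$. Their minimizers therefore lie in $\mathcal T$ w.h.p.

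Second, $W\setminus\mathcal S$, $\mathcal N$ and $\mathcal T$ all have $k_n^{3/4+o(1)}$ elements. So Prop. 1(a) and (5) give
$$\Phi_{\mathcal N,\mu}(c)=c\tau_n+o(\tau_n).\tag{6}$$

Third, Prop. 3(a) for a singleton shows that $U_k$ and $V_k$ are $o_P(\tau_n)$ along every deterministic sequence $k\in\mathcal K$.

Fourth, put $c_0=\sqrt{1+\varrho^2}$. We have $c_0^2U=(U+V)+(\varrho^2U-V)$. By Prop. 3(b), if $\widehat k$ maximizes some $m+U+V$ up to $o_P(\tau_n)$, then
$$U_{\widehat k}=c_0^{-2}(U_{\widehat k}+V_{\widehat k})+o_P(\tau_n).\tag{7}$$

### A.3. Proof of Thm. 1

Here $\mathcal S=\emptyset$ and $\mathcal T=W_C$. Part 1 follows from (2), Prop. 3(a) and (6).

*Part 2.* If $\widehat k\notin W_C$, then $n\,l(s,\widehat s_{\widehat k})\ge R_n$ w.h.p., by Prop. 1(b). It thus suffices to consider a minimizer $\check k$ of the penalized criterion over $W_C$.

By (3), $\check k$ maximizes $m+U+V$ up to $O(\ln n)$, where $m_k=2\mathcal Vk-R(k)-n\operatorname{pen}(k)$. Comparing $\check k$ with a deterministic maximizer of $m$ gives $U_{\check k}+V_{\check k}\ge-o_P(\tau_n)$. Then (7) and (2) give $n\,l(s,\widehat s_{\check k})\ge R_n-o_P(\tau_n)$.

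For the deterministic choice $\lfloor k_n\rfloor$, (2) gives $R_n+o_P(\tau_n)$. Both claims now follow from part 1.

*Part 3, for $K=2$.* The model $\widehat k=\widehat k(2)$ maximizes $\mu+U+V$ over $W_C$ up to $O(\ln n)$. This maximum and the maximum of $U+V$ both equal $c_0\tau_n+o_P(\tau_n)$, and $\mu\le L\sqrt{k_n}$. Hence $\mu_{\widehat k}=o_P(\tau_n)$ and $U_{\widehat k}+V_{\widehat k}=c_0\tau_n+o_P(\tau_n)$. By (7) and (2),
$$n\,l(s,\widehat s_{\widehat k})=R_n+\tau_n/c_0+o_P(\tau_n).\tag{8}$$

*Part 3, for the whole path.* Let $k^\dagger$ have the smallest loss on the path, and let $K$ be a constant that selects it. By (8) and Prop. 1(b), $k^\dagger\in W_C$ w.h.p. Comparing its criterion with that of $\lfloor k_n/2\rfloor$ and using (3) shows that $K\le L$. On $\mathcal K$, $n$ times the criterion is therefore
$$\|\xi\|^2+\frac{n\mathcal A}{12k^2}+(K-1)\mathcal Vk-(U_k+V_k)+O(\sqrt{k_n}).$$

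Fix a small $\varepsilon>0$ and cover $W_{C+1}$ by a bounded number of consecutive blocks of length $\varepsilon w_n$. In each block, the maximum of $U+V$ is $c_0\tau_n+o_P(\tau_n)$. Let $k^-$ and $k^+$ attain it in the two blocks adjacent to the block of $k^\dagger$, and write $k^\dagger=tk^-+(1-t)k^+$ with $t\in(0,1)$.

The criterion at $k^\dagger$ is at most the same convex combination of its values at $k^-$ and $k^+$. The affine terms cancel. The term $n\mathcal A/(12k^2)$ has second derivative $O(1/k_n)$, so it contributes at most $L\varepsilon^2w_n^2/k_n\le L\varepsilon^2\tau_n$. Thus
$$U_{k^\dagger}+V_{k^\dagger}\ge(c_0-L\varepsilon^2)\tau_n-o_P(\tau_n).$$
Since $\varepsilon$ is arbitrary, $k^\dagger$ maximizes $U+V$ over $W_C$ up to $o_P(\tau_n)$. By (7), (2) and Prop. 1(a), its loss is at least the right-hand side of (8), divided by $n$. $\square$

### A.4. Proof of Thm. 2

*Upper bound.* Let $\widehat k=\widehat k(2)$. By Prop. 3(a) and the monotonicity of $\Phi_{\mathcal T,\mu}$,
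$$\max_{\mathcal T}(\mu-U)\le\max_{\mathcal T}(\mu+U+V)+o_P(\tau_n)=\mu_{\widehat k}+U_{\widehat k}+V_{\widehat k}+o_P(\tau_n).$$
Subtracting $\mu_{\widehat k}-U_{\widehat k}$ and using (7), we get
$$\tau_n\operatorname{Reg}(\widehat k)\le(1+c_0^{-2})(U_{\widehat k}+V_{\widehat k})+o_P(\tau_n).$$
By (5), $\max_{\mathcal T}(U+V)=c_0\tau_n+o_P(\tau_n)$. The bound $c_0+1/c_0$ follows.

*A family of perturbations.* From here to the end of Sect. A.5, $s^\infty\in C^2$, and $k_n,\tau_n,R(k),\mu_k$ and the windows are those of $s^\infty$. Its exceptional set is empty.

Take $v\in C^2[0,1]$ and a trigonometric polynomial $\chi$ of period one, normalized by $\int v^2f\sigma^{-2}\cdot\int_0^1\chi^2=1$. For fixed $\theta>0$ and $j\in W$, put
$$s^j=s^\infty+h_j,\qquad h_j(x)=\theta\sqrt{\frac{3\ln k_n}{2n}}\;v(x)\chi(jx).$$
For every $\beta<3/2$, we have $\|h_j\|_{C^\beta}=O(k_n^{\beta-3/2}\sqrt{\ln n})\to0$. So Props. 2 and 3 apply along any sequence $s^{j_n}$. Passing from $s^\infty$ to $s^j$ moves $k_n$ by $O(\sqrt{k_n\ln n})$ only. Hence $\tau_n$ changes by a factor $1+o(1)$, and $W_C$ remains in the window where Prop. 3 applies.

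Let $\Delta_j(k)=n\,l(s^\infty,s_k^\infty)-n\,l(s^j,s^j_k)$. Expanding the square gives
$$\Delta_j(k)=-2n\int(s^\infty-s_k^\infty)h_jf+O(\ln n),$$
so $|\Delta_j(k)|\le L\sqrt{R(k)\ln n}$ on $\mathcal M_n$. By Prop. 1(b), for $C$ large, the models outside $W_C$ have loss and criterion at least $R_n+\tau_n$ in the normalization of Sect. A.2.

For $k\in\mathcal K$, formula (11) below gives
$$\Delta_j(k)=-\frac{2\theta}{k_n}\sqrt{\tfrac32n\ln k_n}\int(s^\infty)'(x)\,v(x)f(x)\,\psi(kx)\chi(jx)\,dx+o(\tau_n).$$
By (1), $\frac{n}{3k_n^2}\int(s^\infty)'^2\sigma^2f=\varrho^2\nu^2$. The Cauchy–Schwarz inequality and Lemma 5 below then show, uniformly in $j\in W$ and $k\in\mathcal K$, that
$$|\Delta_j(k)|\le(\theta\varrho+o(1))\tau_n,\qquad\Delta_j(k)=o(\tau_n)\quad\text{if }|k-j|\ge\ln n.\tag{9}$$
Given $\varepsilon\in(0,1)$, choose $\chi$ close to $\psi$ in $L^2$, and $v$ close in $L^2$ to a negative multiple of $\sigma^2(s^\infty)'$. Cauchy–Schwarz is then nearly an equality at $k=j$, so that for large $n$,
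$$\Delta_j(j)\ge(1-\varepsilon)\theta\varrho\,\tau_n.\tag{10}$$

*Sharpness.* Take $j=\lfloor k_n\rfloor$, $\theta=(1-\varepsilon)c_0/\varrho$ and $s=s^j$. Now $\widehat k(2)$ maximizes $\mu+\Delta_j+U+V$ up to $o_P(\tau_n)$.

On $\{|k-j|<\ln n\}$, this quantity is at most $(1-\varepsilon)c_0\tau_n+o_P(\tau_n)$, by (9) and (5). On the rest of $W_C$, we have $\Delta_j=o(\tau_n)$ and the maximum is $c_0\tau_n+o_P(\tau_n)$. So $\widehat k(2)$ lies in the latter set w.h.p., and (8) holds with the same proof.

By (2) and (10), $n\,l(s,\widehat s_j)\le R_n-(1-\varepsilon)^2c_0\tau_n+o_P(\tau_n)$. The regret is thus at least $(1-\varepsilon)^2c_0+1/c_0-o_P(1)$. $\square$

### A.5. Proof of Thm. 3

Only part 2 remains, given Thm. 4. We use the classical argument for locating one non-zero mean among many.

Take $\theta=1-\varepsilon$ above. Let $\mathcal J\subset W$ have $k_n^{3/4+o(1)}$ elements, at mutual distances at least $2\ln n$. Write $\mathbb P_j$ and $\mathbb P_0$ for the laws of the sample under $s^j$ and $s^\infty$. Under $\mathbb P_j$,
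$$\ln\frac{d\mathbb P_j}{d\mathbb P_0}=\sum_{i=1}^n\frac{h_j(X_i)}{\sigma(X_i)}\epsilon_i+\frac12\sum_{i=1}^n\frac{h_j(X_i)^2}{\sigma(X_i)^2}.$$
By Lemma 5, this variable has mean $(\frac34\theta^2+o(1))\ln k_n$, and its variance is $O(\ln n)$. Since $\theta^2<\theta$, the likelihood ratio is at most $k_n^{3\theta/4}$ with $\mathbb P_j$-probability tending to one, uniformly in $j$.

For any procedure, the events $E_j=\{|\widehat k-j|<\ln n\}$, $j\in\mathcal J$, are disjoint. Choose $j=j_n$ with $\mathbb P_0(E_j)\le1/|\mathcal J|$. Then
$$\mathbb P_j(E_j)\le o(1)+k_n^{3\theta/4}/|\mathcal J|\longrightarrow0 .$$

Consider the sequence $s=s^{j_n}$. Outside $E_j$, either $\widehat k\notin W_C$, or $\Delta_j(\widehat k)=o(\tau_n)$ by (9). Since $\max_{W_C}(-U)=\tau_n+o_P(\tau_n)$, in both cases
$$n\,l(s,\widehat s_{\widehat k})\ge R_n-\tau_n-o_P(\tau_n).$$
By (10), $n\,l(s,\widehat s_j)\le R_n-(1-\varepsilon)^2\varrho\tau_n+o_P(\tau_n)$. Hence $\operatorname{Reg}(\widehat k)\ge(1-\varepsilon)^2\varrho-1-o_P(1)$, and $\varepsilon$ is arbitrary. $\square$

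### A.6. Proof of Thm. 4

The next lemma is proved in Sect. A.9.

**Lemma 4.** *Let $17/12<\beta\le3/2$. Then $\widehat\tau_n/\tau_n\to1$ and $\widehat\varrho\to\varrho$ in probability. W.h.p., $\widehat k_n=k_n+o(k_n^{3/4})$, $\widehat{\mathcal V}=\mathcal V+O(k_n^{-3/5})$, and there is a random variable $C_n$ such that*
$$\widehat Q(k)=\mathcal Vk+U_k+C_n+o(\sqrt{k_n})\qquad\text{for all }k\in\mathcal I .$$

Call $G(k)=R_n-n\,l(s,\widehat s_k)$ the gain of $k$. On $\mathcal I$, it equals $\mu_k-U_k+O(\ln n)$. Write $r=r_\beta$, which is smaller than $1$. By Prop. 3(a) and the bound on $|\mathcal S|$,
$$\max_{\mathcal S}(-U)\le r\tau_n+o_P(\tau_n),\qquad\max_{\mathcal S}V\le\varrho r\tau_n+o_P(\tau_n).$$
Maxima over the empty set are $-\infty$.

*The model $k_0$.* W.h.p., $\widehat W$ contains $\{|k-k_n|\le k_n^{3/4}/2\}$ and is contained in $W$. By Lemma 4 and (5), $-U_{k_0}=\tau_n+o_P(\tau_n)$. As $r<1$, we have $k_0\notin\mathcal S$ w.h.p. Therefore $G(k_0)=\tau_n+o_P(\tau_n)$.

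*The test.* By (3) and Lemma 4, on $\mathcal I$,
$$J(k)=C_n'-\mu_k-V_k+o(\sqrt{k_n}),$$
where $C_n'$ does not depend on $k$. By Prop. 1(b), $k_1\in\mathcal T$ w.h.p. It maximizes $\mu+V$ over $\mathcal T$ up to $o_P(\tau_n)$.

For each $\varepsilon>0$, the expected proportion of $k\in W$ with $|V_k|>\varepsilon\tau_n$ tends to zero, by the third consequence in Sect. A.2. Also $|\mathcal S|=o(|W|)$. Hence the median of $J$ over $\widehat W$ is $C_n'+o_P(\tau_n)$. The statistic in step 5 is thus $T+o_P(\tau_n)$, where $T=\max_{\mathcal T}(\mu+V)$.

*The oracle.* Let $\Psi=\Phi_{\mathcal S,\mu}$ and $G^\star=\max_kG(k)$. By Prop. 3(a) and (6),
$$T=\max\{\varrho\tau_n,\Psi(\varrho)\}+o_P(\tau_n),\qquad G^\star=\max\{\tau_n,\Psi(1)\}+o_P(\tau_n).$$
If $\beta=3/2$, then $\mathcal S=\emptyset$. The output is $k_0$ w.h.p. and its regret is $o_P(1)$.

Otherwise, $\Psi$ is nondecreasing and $(r+o(1))\tau_n$-Lipschitz. It follows that
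$$G^\star\le\max\{\tau_n,\ T+(1-\varrho)_+r\tau_n\}+o_P(\tau_n).$$

*If the output is $k_0$,* then $T\le(1+\eta)(1\vee\varrho)\tau_n+o_P(\tau_n)$. The regret is at most
$$(\varrho-1)_++(1-\varrho)_+r+\eta(1\vee\varrho)+o_P(1).$$

*If the output is $k_1$,* then $T\ge(1+\eta)(1\vee\varrho)\tau_n-o_P(\tau_n)$. This exceeds both $\tau_n$ and the maximum of $\mu+V$ over $\mathcal N$ by a fixed multiple of $\tau_n$. So $k_1\in\mathcal S$, outside an event of vanishing probability. By Prop. 3(b), $U_{k_1}=o_P(\tau_n)$. Hence
$$G(k_1)=T-V_{k_1}+o_P(\tau_n)\ge T-\varrho r\tau_n-o_P(\tau_n).$$
The regret is at most $(\varrho+(1-\varrho)_+)r+o_P(1)=(1\vee\varrho)r+o_P(1)$.

Both cases satisfy the stated bound. $\square$

### A.7. Proofs of Props. 1 and 2

Since $f$ is positive and Lipschitz, the conditional mean of $X$ in a bin is within $O(k^{-2})$ of its midpoint. Hence
$$s(x)-s_k(x)=k^{-1}s'(x)\psi(kx)+O(k^{-\beta}).\tag{11}$$

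*Proof of Prop. 1.* On a bin $I$, write $t=\{kx\}$ and $t'=\{ky\}$. Then
$$\min_{z\in\mathbb R}\int_I(s-z)^2=\frac1k\iint_{I^2}(t\wedge t'-tt')\,s'(x)s'(y)\,dx\,dy .$$
Use $2s'(x)s'(y)=s'(x)^2+s'(y)^2-(s'(x)-s'(y))^2$, and note that $f$ varies by a factor $1+O(1/k)$ on $I$. Summing over the bins gives
$$l(s,s_k)=\frac1{2k^2}\int_0^1s'^2f\,\{kx\}(1-\{kx\})\,dx+O(k^{-2\beta}).$$

Let $a_i=\int_0^1s'^2f\cos(2\pi ix)\,dx$. The Fourier series of $t(1-t)$ yields
$$n\,l(s,s_k)=\frac{n\mathcal A}{12k^2}+e_k+O(nk^{-2\beta}),\qquad e_k=-\frac n{2\pi^2k^2}\sum_{j\ge1}\frac{a_{jk}}{j^2}.$$
The numbers $2a_i$ are the Fourier coefficients of $(s'^2f)(x)+(s'^2f)(1-x)$, a periodic function that is $(\beta-1)$-Hölder. By Jackson's theorem, $\sum_{i\ge N}a_i^2\le LN^{2-2\beta}$. Therefore $|e_k|\le Lnk^{-1-\beta}$ for all $k$. Using also Minkowski's inequality, for some constant $L_0$,
$$\max_{\mathcal I}|e_k|\le L_0k_n^{2-\beta},\qquad\sum_{k\in\mathcal I}e_k^2\le Lk_n^{4-2\beta}.$$

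Put $\mathcal S=\{k\in\mathcal K:|e_k|>L_0\sqrt{k_n}\}$. This set has the announced size. Since $\beta>5/4$, we have $nk^{-2\beta}=o(\sqrt{k_n})$ on $\mathcal I$. Part (a) follows from the identity
$$\frac{n\mathcal A}{12k^2}+\mathcal Vk-R_n=\mathcal Vk_n\frac{(x-1)^2(2x+1)}{2x^2},\qquad x=k/k_n .$$

For part (b), this quantity is at least $C^2\tau_n/L$ on $\mathcal K\setminus W_C$. It is at least $k_n^{4/5}/L$ on $\mathcal I\setminus\mathcal K$, where $|e_k|\le Lk_n^{3/4}$. This settles $k\in\mathcal I$.

Next, $l(s,s_k)\ge1/(Lk^2)$ for all $k$ and large $n$. For large $k$ this follows from the expansion. For bounded $k$ it holds because $s^\infty$ is continuous and non-constant. Consequently $\sqrt{R(k)\ln n}+\omega_k=o(R(k))$ on $\mathcal M_n$. The expansion and this lower bound also give $R(k)\ge2R_n$ outside $\mathcal I$, for large $n$. This completes (b). $\square$

*The design event.* Let $N_I$ be the number of design points in a bin $I$ of $S_k$, and $p_I=\int_If$. By Bernstein's inequality, w.h.p., for all $k\in\mathcal M_n$ and all $I$,
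$$\frac{N_I}{np_I}=1+O(\delta_k),\qquad\frac{\sum_{X_i\in I}\sigma^2(X_i)}{n\int_I\sigma^2f}=1+O(\delta_k),\qquad\frac1{N_I}\sum_{X_i\in I}(s-s_k)(X_i)=O\Big(\frac{\delta_k}k\Big).\tag{12}$$
By Hoeffding's inequality, w.h.p., $|(P_n-P)\phi|\le L\|\phi\|_\infty\sqrt{\ln n/n}$ for the polynomially many functions
$$(s-s_k)^2,\qquad\sigma^2\mathbf 1_{I\cap I'},\qquad s'^2,\qquad s'^2\sigma^2,\qquad s'^2\sigma^2\psi(k\,\cdot)\psi(k'\,\cdot),$$
where $I,I'$ are bins of any two models. Let $\Omega_n$ be the event on which all these bounds hold. From now on we condition on a design in $\Omega_n$.

We also use the sub-Gaussian tail bound and the Hanson–Wright inequality [RV13], in the following form. For polynomially many design-dependent vectors $z$ and orthogonal projections $\Pi$, w.h.p.,
$$|\langle z,\xi\rangle|\le L\|z\|\sqrt{\ln n},\qquad\big|\|\Pi\xi\|^2-\mathbb E^X\|\Pi\xi\|^2\big|\le L\big(\sqrt{\operatorname{rank}(\Pi)\ln n}+\ln n\big).\tag{13}$$

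*Proof of Prop. 2.* Since $f$ is positive and Lipschitz, $\sum_Ip_I^{-1}\int_I\sigma^2f=\mathcal Vk+O(1)$. Empty bins contribute nothing to $p_2$, so
$$n\mathbb E[p_2(k)]=\sum_I\mathbb P(N_I>0)\operatorname{Var}(Y\mid X\in I)=\mathcal Vk+O(1).$$

By (12), $\mathbb E^X\|\Pi_k\xi\|^2=\mathcal Vk+O(1+k\delta_k)$ and $\|\Pi_k(s-s_k)\|^2\le L\ln n/k$. Also
$$n\,l(s,\widehat s_k)=n\,l(s,s_k)+(1+O(\delta_k))\,\|\Pi_k\xi+\Pi_k(s-s_k)\|^2 .$$
By (13), $\|\Pi_k\xi\|^2\le L(k+\ln n)$, so the cross term is $O(\ln n)$. This proves (2).

For (3), write
$$nP_n\gamma(\widehat s_k)=\|\Pi_k^\perp Y\|^2=\|\Pi_k^\perp s\|^2-V_k+\|\xi\|^2-\|\Pi_k\xi\|^2,$$
and note that $\|\Pi_k^\perp s\|^2=\|s-s_k\|^2-\|\Pi_k(s-s_k)\|^2=n\,l(s,s_k)+O(\omega_k)$.

Finally, (4) follows from (13), since $\|\Pi_k^\perp s\|^2\le Ln/k^2\le LR(k)$. $\square$

### A.8. Proof of Prop. 3

**Lemma 5.** *Let $u$ be bounded and measurable on $[0,1]$, and let $\phi$ be Riemann integrable on $[0,1]^2$. Uniformly over $k,k'\in\mathcal K$ with $|k-k'|\ge\ln n$,*
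$$\int_0^1u(x)\,\phi(\{kx\},\{k'x\})\,dx\longrightarrow\int u\iint\phi .$$
*If $\phi$ depends on one variable only, the same holds uniformly over $k\in\mathcal K$.*

*Proof.* Fix integers $(p,q)\ne0$. Then $|pk+qk'|\to\infty$: if $p+q\ne0$ because $k'/k\to1$, and otherwise because $|k-k'|\to\infty$. The Riemann–Lebesgue lemma settles the case of trigonometric polynomials. In general, split $u$ into its positive and negative parts, and bracket $\phi$ between trigonometric polynomials with close integrals. $\square$

*Step 1: covariances.* Let $k,k'\in\mathcal K$, with bins $I$ and $I'$ respectively. The diagonal entries of $\Pi_k$ are $O(k_n/n)$. So the fourth cumulants of the noise contribute $O(1)$, and
$$\operatorname{Cov}^X(U_k,U_{k'})=2\sum_{I,I'}\frac{\big(\sum_{X_i\in I\cap I'}\sigma^2(X_i)\big)^2}{N_IN_{I'}}+O(1).$$
At most $k+k'$ terms are non-zero. As $\sqrt{\ln n/n}=o(1/k_n)$, each equals $\sigma^4(x)\,kk'|I\cap I'|^2+o(1)$, for any $x\in I\cap I'$. For such $x$, we have $k|I\cap I'|=1-|\{kx\}-\{k'x\}|+o(1)$. Thus
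$$\operatorname{Cov}^X(U_k,U_{k'})=2k_n\int_0^1\sigma^4(x)\big(1-|\{kx\}-\{k'x\}|\big)dx+o(k_n).$$
For $k=k'$, the main term is $3\nu^2$. For $|k-k'|\ge\ln n$, Lemma 5 and $\iint|t-t'|\,dt\,dt'=1/3$ give $2\nu^2$.

By (11) and (12), $(\Pi_k^\perp s)_i=k^{-1}\big(s'(X_i)\psi(kX_i)+o(1)\big)$. Hence
$$\operatorname{Cov}^X(V_k,V_{k'})=\frac{4n}{k_n^2}\int(s^\infty)'^2\sigma^2f\,\psi(kx)\psi(k'x)\,dx+o(k_n).$$
By Lemma 5 and (1), this is $\varrho^2\nu^2+o(k_n)$ for $k=k'$, and $o(k_n)$ for $|k-k'|\ge\ln n$.

Finally, $|\operatorname{Cov}^X(U_k,V_{k'})|\le L\sum_i(\Pi_k)_{ii}|(\Pi_{k'}^\perp s)_i|\le L$. With $c^2=a^2+\varrho^2b^2$, we obtain
$$\operatorname{Var}^X(Z_k)\le Lk_n,\qquad\operatorname{Var}^X(Z_k-Z_{k'})=2c^2\nu^2+o(k_n)\quad\text{if }|k-k'|\ge\ln n.\tag{14}$$

*Step 2: independent blocks.* For fixed $k$, $Z_k$ is a sum of $k$ independent centered terms, one per bin. Their sub-exponential norms are bounded; for the part coming from $V_k$, this uses $N_I/k^2\le L$.

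Cut $[0,1]$ into $H=\lceil k_n^{1/4}\rceil$ equal blocks. Let $Z_k^{(i)}$ collect the terms whose bins lie inside block $i$. At most $H$ terms are left out. Their sum has variance $O(H)$, and w.h.p. it is $O(H\ln n)=o(\tau_n)$ for all $k$.

The vectors $Z^{(i)}=(Z_k^{(i)})_{k\in A}$ are independent. Their coordinates have sub-exponential norm at most $L\sqrt{k_n/H}$. Let $\Gamma^{(i)}$ be independent centered Gaussian vectors with the same covariances, and put $\Gamma=\sum_i\Gamma^{(i)}$. Then $\Gamma$ satisfies (14), and
$$\mathbb E^X\|Z^{(i)}\|_\infty^3+\mathbb E\|\Gamma^{(i)}\|_\infty^3\le L(k_n/H)^{3/2}\ln^3n.\tag{15}$$

*Step 3: the Gaussian maximum.* We use the following bound of Chatterjee [Cha05]. If two Gaussian vectors in $\mathbb R^p$ have the same mean, and the variances of their increments differ by at most $d$, then their expected maxima differ by at most $\sqrt{d\ln p}$.

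Split $A$ into residue classes modulo $\lceil\ln n\rceil$. On each class, (14) shows that the expected maxima of $m+\Gamma$ and $m+c\nu g$ differ by $o(\tau_n)$. For either vector, Gaussian concentration and a union bound over the classes show that the overall maximum is within $O(\sqrt{k_n\ln\ln n})$, in $L^1$, of the largest expected class maximum. Therefore
$$\max_A(m+\Gamma)=\Phi_{A,m}(c)+o_P(\tau_n).$$

*Step 4: replacement.* We apply Lindeberg's method to a smoothed maximum, as in [Cha05, CCK13]. Let $\lambda=\ln n/\sqrt{k_n}$ and
$$F(z)=\lambda^{-1}\ln\sum_{k\in A}e^{\lambda(m_k+z_k)} .$$
Then $|F(z)-\max_A(m+z)|\le\sqrt{k_n}$. The absolute values of the partial derivatives of $F$ of orders one, two and three sum to at most $1$, $2\lambda$ and $6\lambda^2$.

Put $\varphi(z)=\exp\big(-(F(z)-\Phi_{A,m}(c))^2/\tau_n^2\big)$. The absolute values of its third derivatives sum to at most $Lk_n^{-3/2}\ln^2n$. Replace the $Z^{(i)}$ by the $\Gamma^{(i)}$ one at a time. The first two moments agree, so Taylor's formula and (15) give
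$$\Big|\mathbb E^X\varphi\Big(\sum_iZ^{(i)}\Big)-\mathbb E\varphi(\Gamma)\Big|\le LH^{-1/2}\ln^5n\longrightarrow0 .$$
By step 3, $\mathbb E\varphi(\Gamma)\to1$. All bounds are uniform over designs in $\Omega_n$, which proves (a).

*Step 5: proof of (b).* This is the convexity argument known as Griffiths' lemma. Put $Z'=a'U+b'V$ and $c'^2=a'^2+\varrho^2b'^2$. For each fixed real $t$, part (a) gives
$$\begin{aligned}tZ'_{\widehat k}&\le\max_A(m+Z+tZ')-\max_A(m+Z)+o_P(\tau_n)\\&=\Phi_{A,m}\big(\sqrt{c^2+t^2c'^2}\big)-\Phi_{A,m}(c)+o_P(\tau_n).\end{aligned}$$
Since $c>0$ and $\Phi_{A,m}$ is $L\tau_n$-Lipschitz, the right-hand side is at most $Lt^2\tau_n+o_P(\tau_n)$. Take $t$ small and of either sign. $\square$

### A.9. Proof of Lemma 4

Write $u=\widetilde s-s=u_1+u_2$, where $u_1=\mathbb E^X\widetilde s-s$. The function $u_2$ lies in the fixed $M$-dimensional space $\mathcal E$ of interpolants.

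By (11) and (12), on each bin, $\mathbb E^X\widehat s_M$ equals the value of $s$ at the midpoint up to $O(M^{-\beta})$. Since $\beta>17/12$, this gives
$$\|u_1'\|_\infty\le LM^{1-\beta}=o(k_n^{-1/4}).$$
By (13), w.h.p. the values of $u_2$ at the midpoints are $O(\delta_M)$. Hence $\|u_2'\|_\infty\le Ln^{-1/5}\sqrt{\ln n}=o(k_n^{-1/4})$.

By (12) and Bernstein's inequality, w.h.p. $\widehat\sigma^2$ equals $p_I^{-1}\int_I\sigma^2f+O(1/M)$ on each bin $I$. So $\widehat\sigma$ is uniformly consistent and $\widehat{\mathcal V}=\mathcal V+O(1/M)$. Also $P_n(\widetilde s'^2)=\mathcal A+o(k_n^{-1/4})$. The claims about $\widehat{\mathcal V},\widehat k_n,\widehat\tau_n$ and $\widehat\varrho$ follow.

Finally,
$$\widehat Q(k)=\|\Pi_k(\xi-u)\|^2=\|\Pi_k\xi\|^2+C_n+2\langle\xi,\Pi_k^\perp u\rangle-\|\Pi_k^\perp u\|^2,$$
where $C_n=\|u\|^2-2\langle\xi,u\rangle$. For $k\in\mathcal I$ and any Lipschitz function $z$, we have $\|\Pi_k^\perp z\|\le L\sqrt{k_n}\|z'\|_\infty$. Thus $\|\Pi_k^\perp u\|^2=o(\sqrt{k_n})$, and (13) gives $\langle\xi,\Pi_k^\perp u_1\rangle=o(\sqrt{k_n})$.

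Again by (13), the projection of $\xi$ onto $\Pi_k^\perp\mathcal E$ has norm at most $L\sqrt M$ w.h.p., for all $k\in\mathcal I$. Therefore
$$|\langle\xi,\Pi_k^\perp u_2\rangle|\le L\sqrt{Mk_n}\;n^{-1/5}\sqrt{\ln n}=o(\sqrt{k_n}).$$
Since $\|\Pi_k\xi\|^2=\mathcal Vk+U_k+O(\ln n)$ on $\mathcal I$, the proof is complete. $\square$
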